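\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\RR{\mathcal R}
\def\endpf{\hfill$\blacksquare$\medskip}

\title{Minimax Estimation of Dense Time-Varying Coefficients\\ in Diffusion Models with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many covariates a high-frequency regression can carry when its coefficients vary over time, need not be sparse, and may respond to past returns.
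The data are $n$ noise-free increments of a continuous It\^o process with $p$ covariates.
We assume a well-conditioned spot covariance matrix, an It\^o coefficient process whose level, drift, and volatility are bounded in Euclidean norm, and mild regularity of the price drift and of the leverage.
When the feedback from returns is unrestricted, the minimax rate for an integrated coefficient is exactly $n^{-1/2}+\min(p/n,1)$.
This holds whether the spot covariance is arbitrary in time or $1/2$-H\"older in mean square.
When it is $1/2$-H\"older and at most $r$ Brownian shocks feed back, the rate $n^{-1/2}$ is attainable if and only if $pr=O(n)$ and $p=O(n^{2/3})$.
Thus feedback, which is harmless in fixed dimension, changes the optimal rate in high dimension.
The upper bounds are attained in $O(np)$ operations by two recursive filters that run backward in time.
Strictly inside the root-$n$ region, and for nested sets of covariates, this estimator satisfies a feasible central limit theorem with the efficient variance of the fixed-dimensional problem.
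\end{abstract}

\section{Introduction}\label{SEC-1}

High-frequency data allow us to measure the exposure of an asset to a risk factor even when that exposure moves within the sample.
The usual target is the integrated coefficient, the time average of the spot coefficient.
For a fixed number $p$ of covariates and $n$ observations, averages of local least squares estimators are root-$n$ consistent and efficient \citep{mykland2009,jacod2013,renault2017,ait2020}.
That theory uses local windows of at most about $\sqrt n$ observations \citep[see also][]{jacod2015}, and a local regression needs more observations than covariates.
Factor panels are already larger than this.
For example, \citet{kim2022} regress one month of five-minute returns on 272 factors, while $\sqrt n$ is about 40.

The response of the literature has been to assume sparsity.
\citet{kim2022} proposed the TED estimator, which debiases and averages local Dantzig selectors.
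They allowed $p$ to exceed $n$ and derived convergence rates, and they left inference open.
\citet{shin2023} treated heavy tails.
\citet{kolokolov2026} proved an oracle property when the number of relevant covariates is fixed, and \citet{chen2026} tested whether a large block of coefficients vanishes.
However, sparsity is disputed in asset pricing \citep{kozak2020,he2024}, and ridge regression is the strongest competitor of TED in the out-of-sample comparison of \citet{kim2022}.
With constant coefficients and exogenous regressors, inference needs no sparsity even if $p$ is proportional to $n$ \citep{cattaneo2018}.
We would like to know what remains of this when the coefficients move.

On the other hand, diffusion models have a feature that the classical varying-coefficient model lacks.
Their coefficients and volatilities are only required to be adapted, so they may react to past returns.
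\citet{kim2022} point to this endogeneity as a strength of their model, and discrete-time models of dynamic betas are built on it \citep{creal2013,engle2016}.
We call it feedback.
In fixed dimension, feedback affects neither the rate nor the asymptotic variance.
It is therefore tempting to view its exclusion as a technical convenience.

In this paper, we show that feedback determines what can be estimated in high dimension.
We measure it by the number $r\le p+1$ of Brownian price shocks that may influence the coefficient and volatility processes.
We work with continuous, noise-free prices under Assumption \ref{A1}.
That assumption bounds the spectrum of the spot covariance and the Euclidean size of the coefficient dynamics, and it asks for mild regularity of the drift and leverage.
It imposes no sparsity.
Let $\gamma\in[0,1/2]$ be the mean-square H\"older exponent of the spot covariance.
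We obtain three results.
\begin{itemize}
\item[(i)] Under unrestricted feedback, the minimax rate for an integrated coefficient is $n^{-1/2}+\min(p/n,1)$, for every $p$ and every $\gamma\in[0,1/2]$.
\item[(ii)] For general $r$, root-$n$ estimation is possible if and only if
\[
 pr=O(n)\quad\text{and}\quad p=O\big(n^{(1+2\gamma)/(2+2\gamma)}\big).
\]
\item[(iii)] If both conditions hold with $o$ in place of $O$, $\gamma>0$, and the covariate sets are nested, then there are feasible confidence intervals with the efficient length of the fixed-dimensional problem.
\end{itemize}
There are no logarithmic gaps in these statements.
For instance, let $\gamma=1/2$ and $p=n^{2/3}$.
The optimal rate is $n^{-1/2}$ when a few market-wide shocks feed back, and it is $n^{-1/3}$ when all shocks do.
The loss in (i) occurs even if the coefficient of interest is constant and the other coefficients are Lipschitz.

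The role of feedback here differs from its role in \citet{mikusheva2023}.
There, the coefficients are constant and past errors move future regressors, which biases least squares in a way that can be corrected.
Here, the regressors are martingale increments, and the feedback moves the nuisance parameters so that the sample looks like white noise.
No correction can remove the resulting error.

Section \ref{SEC-2} defines the model and the feedback rank.
Section \ref{SEC-3} presents the estimator, its asymptotic properties, and the lower bounds.
Section \ref{SEC-4} concludes, and the Appendix contains all proofs.

\section{The model set-up}\label{SEC-2}

We use the regression diffusion model of \citet{kim2022}.
On a filtered probability space with filtration $(\FF_t)_{t\in[0,1]}$, let
\begin{equation}\label{model}
\begin{gathered}
 dY_t=\beta_t^\top dX_t+dZ_t,\qquad dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad dZ_t=\nu_t\,dW_t,\\
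 d\beta_t=\mu_{\beta,t}\,dt+\nu_{\beta,t}\,dW^\beta_t .
\end{gathered}
\end{equation}
Here $X$ and $\beta$ take values in $\mathbb R^p$, $(B,W)$ is a $(p+1)$-dimensional standard Brownian motion, and all integrands are predictable.
The Brownian motion $W^\beta$ may be correlated with $(B,W)$.
We write $\Sigma_t=\sigma_t\sigma_t^\top$, $\Omega_t=\Sigma_t^{-1}$, and $\Sigma_{\beta,t}=\nu_{\beta,t}\nu_{\beta,t}^\top$.
The leverage matrix $\Gamma_t$ is the predictable process with entries $d[X_j,\beta_l]_t/dt$.
We observe $(X,Y)$ at the times $t_i=i/n$, $0\le i\le n$, and the parameter of interest is
\[
 I\beta=(I\beta_j)_{j=1,\ldots,p}=\int_0^1\beta_t\,dt .
\]

The next definition counts the price shocks to which the rest of the model may respond.

\begin{definition}\label{D1}
The model has \emph{feedback rank at most $r$} if we can write
\[
 d\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=\begin{pmatrix}\mu_t\\0\end{pmatrix}dt+A^f_t\,dB^f_t+A^e_t\,dB^e_t
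\]
with the following properties.
The processes $A^f$ and $A^e$ are predictable, $(B^f,B^e)$ is a standard $(\FF_t)$-Brownian motion, and $B^f$ has dimension at most $r$.
Moreover, $B^e$ is independent of a $\sigma$-field $\GG$ with respect to which the paths of $B^f$, $A^f$, $A^e$, $\mu$, $\beta$, $\mu_\beta$, and $\Sigma_\beta$ are measurable.
\end{definition}

Every model \eqref{model} has feedback rank at most $p+1$, because we may take $B^f=(B,W)$.
So $r=p+1$ means unrestricted feedback, and we always take $0\le r\le p+1$.
The case $r=0$ is the familiar no-leverage model.
If volatilities and betas react only to the shocks of the market and a few other factors, then $r$ is bounded.
The definition does not limit the number of sources of randomness in $\beta$ and $\Sigma$ that are independent of the price shocks.
The statistician knows neither $r$ nor the decomposition.

\section{High-dimensional high-frequency regression with feedback}\label{SEC-3}

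\subsection{Estimation procedure}\label{SEC-Est}

We denote the Euclidean and spectral norms by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the positive semidefinite order by $\preceq$.
The letters $c$ and $C$ stand for positive constants that depend only on the constant $K$ in Assumption \ref{A1}, and ``large $n$'' has the same meaning.
The normalized increments are
\[
 x_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad y_i=\sqrt n\,(Y_{t_i}-Y_{t_{i-1}}),\qquad z_i=\sqrt n\,(Z_{t_i}-Z_{t_{i-1}}).
\]

The estimator has one tuning parameter, a memory length $k_n$, and we set $\eta=1/k_n$.
We first run the least mean squares (LMS) filter from the last observation to the first.
We then run a second such filter on the residuals of the first, and we average the sum of the two.
We call this the Time-Reversed Averaged Iterated LMS (TRAIL) estimator.
It takes $O(np)$ operations and inverts no matrix.
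Algorithm \ref{ALG} gives the details, together with a variance estimator.

\begin{algorithm}[ht]
\caption{TRAIL estimation procedure.}\label{ALG}
\begin{algorithmic}
\State \textbf{Step 1} Set $\hat\beta^{(1)}_n=\hat\beta^{(2)}_n=0$. For $i=n,\ldots,1$, compute
\begin{align*}
 \hat\beta^{(1)}_{i-1}&=\hat\beta^{(1)}_i+\eta\,x_i\big(y_i-x_i^\top\hat\beta^{(1)}_i\big),\\
 \hat\beta^{(2)}_{i-1}&=\hat\beta^{(2)}_i+\eta\,x_i\big(y_i-x_i^\top\hat\beta^{(1)}_i-x_i^\top\hat\beta^{(2)}_i\big).
\end{align*}
\State \textbf{Step 2} Return $\hat{I\beta}=n^{-1}\sum_{i=1}^n\big(\hat\beta^{(1)}_i+\hat\beta^{(2)}_i\big)$.
\State \textbf{Step 3} For inference on $v^\top I\beta$, set $g_1=\check\beta_1=0$. For $i=1,\ldots,n$, compute
\[
 \hat z_i=y_i-x_i^\top\check\beta_i,\qquad \check\beta_{i+1}=\check\beta_i+\eta\,x_i\hat z_i,\qquad g_{i+1}=g_i-\eta\,(x_ix_i^\top g_i-v),
\]
and return $\hat V=n^{-1}\sum_{i=1}^n(g_i^\top x_i)^2\hat z_i^2$.
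\end{algorithmic}
\end{algorithm}

To see why time is reversed, fix a unit vector $v$, let $g_i$ be as in Step 3, and define
\begin{equation}\label{q-def}
 q_1=0,\qquad q_{i+1}=q_i-\eta\{x_ix_i^\top(g_i+q_i)-v\},\qquad w_i=(g_i+q_i)^\top x_i .
\end{equation}
These forward recursions are the adjoints of Step 1.
We show in the Appendix that
\begin{equation}\label{dual}
 v^\top\hat{I\beta}=\frac1n\sum_{i=1}^n w_iy_i .
\end{equation}
Thus the estimator weights the observations through the \emph{predictable} vectors $g_i+q_i$.
Since $w_ix_i-v=-k_n(q_{i+1}-q_i)$, summation by parts gives
\begin{equation}\label{parts}
 \frac1n\sum_{i=1}^n(w_ix_i-v)^\top\beta_{t_i}
 =\frac{k_n}{n}\Big\{\sum_{i=1}^nq_i^\top(\beta_{t_i}-\beta_{t_{i-1}})-q_{n+1}^\top\beta_{t_n}\Big\}.
\end{equation}
The left-hand side is the error caused by the unknown coefficients.
The sum on the right is an It\^o integral, so the Brownian part of $\beta$ costs no more than its drift.
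The vector $g_i$ tracks $\Omega_tv$, which leaves mostly noise in $q_i$.
That noise is spread over $p$ dimensions, and $\beta$ can align itself only with the part generated by the $r$ feedback shocks.

\begin{remark}
The LMS filter is due to \citet{widrow1960}, iterate averaging to \citet{polyak1992}, and refitting the residuals to \citet{tukey1977}.
\citet{deshpande2018} observed, for constant coefficients and adaptive designs, that a stochastic gradient pass in reverse time produces predictable debiasing weights.
The telescoping of constant-step gradients is central to \citet{angelopoulos2025}.
Lemma \ref{L2} below uses a matrix-order argument of the kind developed for independent data by \citet{jain2018}.
What we add is the use of these devices against a semimartingale coefficient, and the dependence on $r$.
\end{remark}

\subsection{Asymptotic results}\label{SEC-Asy}

\begin{assumption}\label{A1}
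There are constants $K\ge2$ and $\gamma\in[0,1/2]$ such that, for all $s\ne t$ in $[0,1]$:
\begin{itemize}
\item[(a)] $K^{-1}I\preceq\Sigma_t\preceq KI$ and $K^{-1}\le\nu_t^2\le K$, and each of $\|\mu_t\|$, $\|\beta_t\|$, $\|\mu_{\beta,t}\|$, and $\tr\Sigma_{\beta,t}$ is at most $K$, a.s.
\item[(b)] $\E\|\Sigma_t-\Sigma_s\|^2\le K^2|t-s|^{2\gamma}$.
\item[(c)] $\E\|\mu_t-\mu_s\|^2+\E\|\Gamma_t-\Gamma_s\|_F^2\le K|t-s|^{1/2}$.
\end{itemize}
\end{assumption}

\begin{remark}
Neither $\beta_t$ nor $\Omega_t$ has to be sparse.
The bound on $\|\beta_t\|$ says that the volatility of $Y$ stays bounded as covariates are added, and the drift and volatility of $\beta$ are measured on the same scale.
If the covariates have strong common factors, (a) has to be imposed after a known linear transformation.
Condition (b) is void when $\gamma=0$, it allows rough volatility when $0<\gamma<1/2$, and $\gamma=1/2$ is the regularity of an It\^o process.
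Condition (c) has no counterpart in \citet{kim2022}.
It is used only within single sampling intervals, and it asks for half of the H\"older exponent of an It\^o process.
\end{remark}

For a deterministic unit vector $v$, let $\omega_t=\Omega_tv$. Define
\[
 b_n=\frac{\sqrt{k_nr}}{n}+\Big(\frac{k_n}{n}\Big)^{1+\gamma}.
\]

\begin{theorem}\label{Thm1}
Suppose that Assumption \ref{A1} holds and that the feedback rank is at most $r$.
There is a constant $C_0=C_0(K)$ such that, if $n$ is large and $\max(C_0p,n^{1/4})\le k_n\le n$, then
\begin{gather}
 v^\top(\hat{I\beta}-I\beta)=\frac1n\sum_{i=1}^n\omega_{t_{i-1}}^\top x_iz_i+R_n,\label{expansion}\\
 \E|R_n|\le C\Big[b_n+n^{-1/4}\sqrt{b_n}+n^{-1/2}\big\{\sqrt{p/k_n}+(k_n/n)^\gamma+n^{-1/24}\big\}\Big].\label{remainder}
\end{gather}
In particular, if $C_0p\le n$ and $k_n=\max(C_0p,n^{1/4})$, then
\begin{equation}\label{risk}
 \E|v^\top(\hat{I\beta}-I\beta)|\le C\Big\{\frac1{\sqrt n}+\frac{\sqrt{pr}}{n}+\Big(\frac pn\Big)^{1+\gamma}\Big\}.
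\end{equation}
\end{theorem}

The asymptotic variance of the leading term in \eqref{expansion} is random, and the model changes with $n$.
A limit theorem therefore needs a link between the models.

\begin{assumption}\label{A2}
All models are defined on one filtered probability space.
The covariates are the first $p=p_n$ terms of a fixed sequence of processes, and $p_n$ is nondecreasing.
Either $Y$ or $Z$ does not depend on $n$.
The vector $v$ is a fixed unit vector padded with zeros.
\end{assumption}

\begin{theorem}\label{Thm2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with fixed $K$ and $\gamma>0$, and that the feedback rank is at most $r=r_n$.
If $k_n\ge n^{1/4}$, $p/k_n\to0$, and $\sqrt n\,b_n\to0$, then
\[
 \hat V-\int_0^1\nu_t^2\,v^\top\Omega_tv\,dt\xrightarrow{P}0
 \qquad\text{and}\qquad
 \frac{\sqrt n\,v^\top(\hat{I\beta}-I\beta)}{\hat V^{1/2}}\xrightarrow{d}N(0,1).
\]
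Such a sequence $k_n$ exists whenever $pr=o(n)$ and $p=o(n^{(1+2\gamma)/(2+2\gamma)})$.
\end{theorem}

\begin{remark}
The variance in Theorem \ref{Thm2} is that of the estimator of \citet{ait2020}, which is efficient when $p$ is fixed \citep{jacod2013,renault2017}.
So inside this region, estimating $p$ dense nuisance paths has no first-order cost.
\end{remark}

\subsection{Minimax lower bounds}\label{SEC-Low}

Let $\mathcal P(p,r,\gamma)$ be the class of models \eqref{model} that satisfy Assumption \ref{A1} and have feedback rank at most $r$.
The minimax risk for one integrated coefficient is
\[
 \RR_n(p,r,\gamma)=\inf_{\hat T}\ \sup_{P\in\mathcal P(p,r,\gamma)}\E_P|\hat T-I\beta_1|,
\]
where $\hat T$ ranges over all functions of the observations.

\begin{theorem}\label{Thm3}
For large $n$ and every estimator $\hat T$, there is a model $P\in\mathcal P(p,r,\gamma)$ with $P(|\hat T-I\beta_1|\ge c\,\varrho_n)\ge1/4$ in each of the following cases.
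\begin{itemize}
\item[(a)] $\varrho_n=n^{-1/2}+\min(r/n,1)$.
The model can be chosen with a constant first coefficient and a Lipschitz coefficient process.
\item[(b)] $\varrho_n=(pr)^{1/4}n^{-3/4}$, provided that $p\le n^{3/4}$ and $n/p\le r\le p$.
The model can be chosen with both $\beta$ and $\Sigma$ Lipschitz.
\item[(c)] $\varrho_n=\{\min(p,n)/n^2\}^{(1+\gamma)/(3+2\gamma)}$, provided that $p\ge\sqrt n$.
The model can be chosen without feedback.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) are the effects of feedback.
In (a), a hidden direction $\theta$ in the space of the other covariates is correlated with both $X_1$ and $Y$.
After each observation, $\theta$ moves so as to cancel what the observation revealed about it.
This is how the insider hides in the order flow in \citet{kyle1985}.
It makes $\theta$ too irregular to serve as a coefficient process.
The main step is to pass the irregular part to the covariance matrix, which may be rough, so that only a Lipschitz part remains in $\beta$.

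In (b), the cancellation uses only $r$ shocks at a time and works only on average.
The shocks that feed back change from one sampling interval to the next, as Definition \ref{D1} permits.
Part (c) is a mixture argument of a standard type \citep{robins2009,cai2017}, and we include it to complete the boundary.
\end{remark}

Theorems \ref{Thm1} and \ref{Thm3} give our main result.

\begin{theorem}\label{Thm4}
Fix $K\ge2$ and $\gamma\in[0,1/2]$, and let $p=p_n\ge1$ and $r=r_n\le p+1$ be arbitrary.
\begin{itemize}
\item[(a)] Under unrestricted feedback, for large $n$,
\[
 c\Big\{\frac1{\sqrt n}+\min\Big(\frac pn,1\Big)\Big\}\le\RR_n(p,p+1,\gamma)\le C\Big\{\frac1{\sqrt n}+\min\Big(\frac pn,1\Big)\Big\}.
\]
The risk $\RR_n(p,r,\gamma)$ has the same order whenever $r/p$ is bounded away from zero.
\item[(b)] $\RR_n(p,r,\gamma)=O(n^{-1/2})$ if and only if $pr=O(n)$ and $p=O(n^{(1+2\gamma)/(2+2\gamma)})$.
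\end{itemize}
\end{theorem}

Hence, if we assume only that the coefficient and volatility processes are adapted, the limit of about $\sqrt n$ covariates applies to every method, and not only to local least squares.
By Theorem \ref{Thm3}(b), Lipschitz paths would not lift it.
To go past it, we need further structure, such as sparsity or a bound on the feedback.

\subsection{Discussion on the tuning parameter selection}

The choice $k_n=\max(C_0p,n^{1/4})$ involves neither $r$ nor $\gamma$.
So one estimator attains the rate $n^{-1/2}$ on every class on which that rate is attainable.
For inference, the memory should be slightly longer.
The choice $k_n=\max(p\log n,n^{1/4})$ contains no unknown constant.
It meets the conditions of Theorem \ref{Thm2} when $pr\log n=o(n)$ and $p\log n=o(n^{(1+2\gamma)/(2+2\gamma)})$.

\section{Conclusion}\label{SEC-4}

We studied integrated coefficients in a high-dimensional diffusion regression without sparsity.
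Under Assumption \ref{A1}, we found the minimax rate when feedback is unrestricted, and the exact region of root-$n$ estimability for every feedback rank.
The quantity that matters is the product of the number of covariates and the number of shocks that feed back.
Inside the region, the TRAIL estimator gives confidence intervals at linear computational cost.

Some questions remain.
Outside the root-$n$ region, our bounds do not match in general when $r=o(p)$.
We have not treated jumps or microstructure noise, and we have not studied the finite sample performance of the estimator.
It would also be useful to measure the feedback rank in data.

\appendix
\section{Proofs}

\subsection{Preliminary lemmas}\label{A-pre}

We write $k=k_n$, $h=k/n$, $\E_{i-1}=\E[\,\cdot\,|\FF_{t_{i-1}}]$, and $\int_i=\int_{t_{i-1}}^{t_i}$.
The $L^l$ norm is $|\cdot|_l$, and $|\cdot|_{l,i}$ is its version conditional on $\FF_{t_{i-1}}$.
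Constants $C_l$ may also depend on $l$.
The assumptions of Theorem \ref{Thm1} are in force in Sections \ref{A-pre}--\ref{A-clt}.

Let $\sigma^f$ and $\sigma^e$ be the first $p$ rows of $A^f$ and $A^e$.
For $t\in[t_{i-1},t_i]$, put
\[
 x_i(t)=\sqrt n\,(X_t-X_{t_{i-1}}),\qquad f_i(t)=\sqrt n\int_{t_{i-1}}^t(\mu_s\,ds+\sigma^f_s\,dB^f_s),\qquad f_i=f_i(t_i).
\]
Given $\GG$, the vectors $x_1,\ldots,x_n$ are independent and Gaussian, with
\[
 S_i:=\E[x_ix_i^\top|\GG]=f_if_i^\top+n\int_i\sigma^e_t\sigma_t^{e\top}dt .
\]
Note that $S_i$ is $\FF_{t_i}$-measurable.
Since $\tr(\sigma^f\sigma^{f\top})\le Kr$, the Burkholder--Davis--Gundy (BDG) inequality, whose constants are free of the dimension, gives $\big|\|f_i(t)\|^2\big|_{l,i}\le C_l(1+r)$.
Given $\GG$, the vector $x_i(t)-f_i(t)$ is centered Gaussian with covariance at most $KI$.
Let $\mathcal D$ be the set of $\GG$-measurable positive semidefinite $p\times p$ matrices with trace at most one. Then
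\begin{equation}\label{quad}
 |x_i(t)^\top Dx_i(t)|_l\le C_l(1+r)\qquad\text{for all }D\in\mathcal D .
\end{equation}

We treat three recursions at once. Let $(H_i,v_i,\theta_t,d)$ be one of
\[
 \text{(I) }(x_ix_i^\top,\,v,\,\omega_t,\,p),\qquad
 \text{(II) }(S_i,\,v,\,\omega_t,\,1+r),\qquad
 \text{(III) }(x_ix_i^\top,\,x_iy_i,\,\beta_t,\,p).
\]
In each case $d\le3p$, $\|\theta_t\|\le K$, and $\E\|\theta_t-\theta_s\|^2\le C|t-s|^{2\gamma}$.
For $\FF_{t_{i-1}}$-measurable unit vectors $u$ and $u'$, BDG and $\|H_iu\|^2\le\|H_i\|\,u^\top H_iu$ give
\begin{equation}\label{mom}
 |u^\top H_iu'|_{l,i}+|u^\top v_i|_{l,i}\le C_l,\qquad \big|\|H_iu\|^2+\|v_i\|^2\big|_{l,i}\le C_l\,d .
\end{equation}
The drift parts of $x_i$, $f_i$, and $y_i$ have norm at most $Cn^{-1/2}$. The It\^o isometry therefore gives
\begin{equation}\label{mean}
 \Big\|\E_{i-1}H_i-n\E_{i-1}\!\int_i\Sigma_t\,dt\Big\|+\Big\|\E_{i-1}v_i-n\E_{i-1}\!\int_i\Sigma_t\theta_t\,dt\Big\|\le Cn^{-1/2}.
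\end{equation}
Let $J=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so that $J+J^\top\succeq I$ and $JJ^\top\preceq3I$. Define $\xi_i\in\mathbb R^{2p}$ by
\begin{equation}\label{rec}
 \xi_1=0,\qquad \xi_{i+1}=\xi_i-\eta\{(J\otimes H_i)\xi_i-(v_i,v_i)\}.
\end{equation}
In case (I), $\xi_i=(g_i,q_i)$. In case (III), the first half of $\xi_i$ is $\check\beta_i$.

\begin{lemma}\label{L1}
If $C_0$ is large, then in each case and for $1\le i\le n+1$,
\[
 \E\|\xi_i\|^8\le C,\qquad \E\|\xi_i-(\theta_{t_{i-1}},0)\|^2\le C\big(d/k+h^{2\gamma}+e^{-ci/k}\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.}
By \eqref{mean}, $\E_{i-1}H_i\succeq I/(2K)$ for large $n$. Hence, for $\FF_{t_{i-1}}$-measurable $e\in\mathbb R^{2p}$,
\begin{equation}\label{coer}
 2\E_{i-1}\,e^\top(J\otimes H_i)e\ge\|e\|^2/(2K).
\end{equation}
Put $F_i=\|\xi_i\|^2$ and note that $\eta d\le3/C_0$.
We expand the square in \eqref{rec} and use \eqref{mom} and \eqref{coer}. For large $C_0$, this gives
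\[
 \E_{i-1}(F_{i+1}-F_i)\le-c\eta F_i+C\eta,\qquad |F_{i+1}-F_i|_{4,i}\le C\eta(1+F_i).
\]
Since $\eta\le n^{-1/4}$ is small, the binomial formula yields
\[
 \E_{i-1}F_{i+1}^4\le F_i^4+4F_i^3(-c\eta F_i+C\eta)+C\eta^2(1+F_i)^4\le(1-c\eta)F_i^4+C\eta .
\]
This proves the first claim.

For the second, define $\tilde\theta_1=\theta_0$ and $\tilde\theta_{i+1}=(1-\eta)\tilde\theta_i+\eta\theta_{t_{i-1}}$.
Then $\tilde\theta_i$ is a convex combination of past values of $\theta$, with a mean time lag of at most $Ch$.
By Jensen's inequality, $\E\|\tilde\theta_i-\theta_t\|^2\le Ch^{2\gamma}$ for $t\in[t_{i-1},t_i]\cap[0,1]$.
The error $e_i=\xi_i-(\tilde\theta_i,0)$ satisfies
\[
 e_{i+1}=e_i-\eta\{(J\otimes H_i)e_i+\delta_i\},\qquad
 \delta_i=\big(H_i\tilde\theta_i-v_i+\theta_{t_{i-1}}-\tilde\theta_i,\ H_i\tilde\theta_i-v_i\big).
\]
By \eqref{mom} and \eqref{mean}, $\E\|\delta_i\|^2\le Cd$ and $\E\|\E_{i-1}\delta_i\|^2\le Ch^{2\gamma}$.
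Expanding the square, and using \eqref{coer} and Young's inequality, we obtain
\[
 \E\|e_{i+1}\|^2\le(1-c\eta)\E\|e_i\|^2+C\eta\,(h^{2\gamma}+\eta d).
\]
Iterating from $\|e_1\|\le K$ completes the proof.
\endpf

The next lemma replaces $p$ by $r+n^{1/4}$ in the directions that the coefficient process can choose.

\begin{lemma}\label{L2}
If $C_0$ is large, then for all $D\in\mathcal D$ and $1\le i\le n+1$,
\[
 \E\,q_i^\top Dq_i\le C\big\{(r+n^{1/4})/k+h^{2\gamma}+e^{-ci/k}\big\}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.}
Let $\xi_i$ and $\bar\xi_i=(\bar g_i,\bar q_i)$ solve \eqref{rec} in cases (I) and (II), respectively.
Given $\GG$, $x_i$ is independent of $\xi_i$, so $\E[\xi_i|\GG]=\bar\xi_i$ by induction.
With $M_i=I-\eta J\otimes S_i$, we have
\[
 \xi_{i+1}-\bar\xi_{i+1}=M_i(\xi_i-\bar\xi_i)-\eta\{J\otimes(x_ix_i^\top-S_i)\}\xi_i ,
\]
and the two terms are uncorrelated given $\GG$.
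Put $P_i=\mathrm{Cov}(\xi_i|\GG)$, $T_i=I_2\otimes S_i$, and $\alpha_i=\bar\xi_i^\top T_i\bar\xi_i$.
Conditional normality gives $\E[(u^\top x_i)^4|\GG]\le3(u^\top S_iu)^2$ for every $u$.
By the Cauchy--Schwarz inequality, the conditional covariance of the second term is at most $C_1\eta^2\E[\xi_i^\top T_i\xi_i|\GG]\,T_i$, where $C_1\ge1$ is an absolute constant. Thus
\begin{equation}\label{cov}
 P_{i+1}\preceq M_iP_iM_i^\top+C_1\eta^2\big(\alpha_i+2\|P_i\|\tr S_i\big)T_i .
\end{equation}

Consider the event $\mathcal E=\{\max_i\tr S_i\le k/(8C_1)\}\in\GG$.
On $\mathcal E$,
\[
 M_iM_i^\top\preceq I-\eta T_i+3\eta^2T_i^2\preceq I-\eta T_i/2 .
\]
Let $\lambda=4C_1\eta\max_{i\le n}\alpha_i$.
If $P_i\preceq\lambda I$, then \eqref{cov} gives $P_{i+1}\preceq\lambda I-\eta(\lambda/2-\lambda/4-\lambda/4)T_i=\lambda I$.
Since $P_1=0$, we have $P_i\preceq\lambda I$ for all $i$ on $\mathcal E$.
By \eqref{mom} and Lemma \ref{L1}, $\E\alpha_i^4\le C$, so $\E\lambda\le Cn^{1/4}/k$. Therefore
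\[
 \E\,q_i^\top Dq_i1_{\mathcal E}\le\E\|\bar q_i\|^2+Cn^{1/4}/k,
\]
and case (II) of Lemma \ref{L1} bounds the first term.

It remains to treat $\mathcal E^c$.
Let $f_i^m$ be the martingale part of $f_i(\cdot)$, and let $N_i=\int_if_i^m(t)^\top df_i^m(t)$.
It\^o's formula gives $\tr S_i\le Cp+4N_i$, and BDG gives $|N_i|_{16}\le C\sqrt p$.
For large $C_0$, Markov's inequality yields $P(\mathcal E^c)\le Cn(\sqrt p/k)^{16}\le Cnk^{-8}\le C/n$.
By H\"older's inequality and Lemma \ref{L1}, $\E\|q_i\|^21_{\mathcal E^c}\le Cn^{-3/4}\le Cn^{1/4}/k$.
\endpf

\subsection{Proof of Theorem \ref{Thm1}}

\textbf{Proof of Theorem \ref{Thm1}.}
We first check \eqref{dual}.
The vectors $\ell_i=(\hat\beta^{(2)}_i,\hat\beta^{(1)}_i)$ satisfy $\ell_{i-1}=(I-\eta J\otimes x_ix_i^\top)^\top\ell_i+\eta(x_iy_i,x_iy_i)$.
With $\xi_i=(g_i,q_i)$, this gives
\[
 \ell_{i-1}^\top\xi_i=\ell_i^\top\xi_{i+1}-\eta\,v^\top(\hat\beta^{(1)}_i+\hat\beta^{(2)}_i)+\eta\,w_iy_i .
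\]
Summing over $i$, and using $\xi_1=\ell_n=0$, proves \eqref{dual}.

Integration by parts gives $y_i=x_i^\top\beta_{t_i}+z_i-\varepsilon_i$, where
\[
 \varepsilon_i=\int_ix_i(t)^\top d\beta_t+\sqrt n\int_i\tr\Gamma_t\,dt .
\]
Put $a_i=g_i+q_i$. Then $R_n=R^{(1)}+R^{(2)}+R^{(3)}-R^{(4)}$, where
\begin{align*}
 R^{(1)}&=\frac1n\sum_iv^\top\beta_{t_i}-v^\top I\beta, &
 R^{(2)}&=\frac1n\sum_i(w_ix_i-v)^\top\beta_{t_i},\\
 R^{(3)}&=\frac1n\sum_i(a_i-\omega_{t_{i-1}})^\top x_iz_i, &
 R^{(4)}&=\frac1n\sum_iw_i\varepsilon_i .
\end{align*}
Since $R^{(1)}=\sum_i\int_i(t-t_{i-1})v^\top d\beta_t$, we have $|R^{(1)}|_2\le C/n$.

Consider $R^{(2)}$.
By \eqref{parts}, the predictability of $q_i$, and the It\^o isometry,
\[
 |R^{(2)}|_2^2\le3h^2\Big\{\E(q_{n+1}^\top\beta_{t_n})^2+\sum_i\int_i\E\,q_i^\top(\mu_{\beta,t}\mu_{\beta,t}^\top+\Sigma_{\beta,t})q_i\,dt\Big\}.
\]
The matrices $\beta_{t_n}\beta_{t_n}^\top$, $\mu_{\beta,t}\mu_{\beta,t}^\top$, and $\Sigma_{\beta,t}$ belong to $K^2\mathcal D$, so Lemma \ref{L2} applies.
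Also, $e^{-c/h}+n^{-1}\sum_ie^{-ci/k}\le Ch\le Ch^{2\gamma}$. Hence
\[
 |R^{(2)}|_2\le C\big(b_n+h^{1/2}n^{-3/8}\big)\le C\big(b_n+n^{-1/2-1/24}\big),
\]
where we used $h^{1/2}n^{-1/3}\le h^{3/2}+n^{-1/2}$.

Consider $R^{(3)}$.
Since $[X,Z]=0$, we have $\E_{i-1}x_iz_i=\E_{i-1}\{z_i\sqrt n\int_i(\mu_t-\mu_{t_{i-1}})dt\}$.
Assumption \ref{A1}(c) then gives
\begin{equation}\label{xz}
 \big|\,\|\E_{i-1}x_iz_i\|\,\big|_2\le Cn^{-3/4}.
\end{equation}
We split each summand into its conditional mean and a martingale difference. Lemma \ref{L1} yields
\[
 \E|R^{(3)}|\le Cn^{-3/4}+Cn^{-1/2}\big(\sqrt{p/k}+h^\gamma\big).
\]

Consider $R^{(4)}$.
By independence, $[B^e,\beta]=0$.
So $\Gamma_t=\sigma^f_t\,d[B^f,\beta^\top]_t/dt$ is $\GG$-measurable and has rank at most $r$.
Moreover, $\|\Gamma_t\|_F^2\le\|\Sigma_t\|\tr\Sigma_{\beta,t}\le K^2$.
These facts hold for almost every $t$, and hence for every $t$ by Assumption \ref{A1}(c).
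In particular, $|\tr\Gamma_t|\le K\sqrt r$.
By \eqref{quad} and BDG, $|\varepsilon_i|_4\le C\sqrt{(1+r)/n}$, and by Lemma \ref{L1}, $|w_i|_4\le C$.
Thus the martingale $n^{-1}\sum_i(w_i\varepsilon_i-\E_{i-1}w_i\varepsilon_i)$ has $L^2$ norm at most $C\sqrt{1+r}/n$.

We turn to $\E_{i-1}w_i\varepsilon_i$.
The terms that involve the drift part of $w_i$, or the integral $\int_ix_i(t)^\top\mu_{\beta,t}dt$, have $L^1$ norm at most $C\sqrt{1+r}/n$.
With $w_i^m=\sqrt n\int_ia_i^\top\sigma_tdB_t$, what remains is
\[
 \sqrt n\,\E_{i-1}\int_i\big\{a_i^\top\Gamma_tx_i(t)+w_i^m\tr\Gamma_t\big\}dt .
\]
If $\Gamma_t$ is replaced by $\Gamma_{t_{i-1}}$, the second term vanishes.
The first is then at most $C\|a_i\|/n$, because $\|\E_{i-1}x_i(t)\|\le Kn^{-1/2}$.
For the difference $\Delta=\Gamma_t-\Gamma_{t_{i-1}}$, we have $|\tr\Delta|\le\sqrt{2r}\,\|\Delta\|_F$.
We also have $\|\Delta x_i(t)\|^2=\|\Delta\|_F^2\,x_i(t)^\top Dx_i(t)$ for some $D\in\mathcal D$.
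By H\"older's inequality, \eqref{quad}, and Assumption \ref{A1}(c), the replacement costs at most $C\sqrt{1+r}\,n^{-3/4}$ in $L^1$.
Since $r\le k$, we obtain
\[
 \E|R^{(4)}|\le C\sqrt{1+r}\,n^{-3/4}\le C\big(n^{-3/4}+n^{-1/4}\sqrt{b_n}\big).
\]

The four bounds prove \eqref{remainder}.
By \eqref{xz}, the leading term of \eqref{expansion} has $L^1$ norm at most $Cn^{-1/2}$.
So the risk is at most $C(n^{-1/2}+b_n)$.
This is \eqref{risk} if $k=C_0p$. If $k=n^{1/4}$, then $b_n\le2n^{-3/4}$, and \eqref{risk} holds as well.
\endpf

\subsection{Proof of Theorem \ref{Thm2}}\label{A-clt}

\textbf{Proof of Theorem \ref{Thm2}.}
Let $\Xi^n=\int\omega_t^\top\sigma_tdB_t$, and let $Z^n$ be the residual process of the $n$th model.
These martingales are orthogonal, with quadratic variation densities $v^\top\Omega_tv$ and $\nu_t^2$ in $[K^{-1},K]$.
For $n<n'$, mark the quantities of the larger model with a prime.
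Since $\Sigma_t$ is a leading block of $\Sigma'_t$,
\[
 \frac{d}{dt}[\Xi^{n'}-\Xi^n]_t=v^\top\Omega'_tv-v^\top\Omega_tv .
\]
If $Y$ is fixed, then $Z^n-Z^{n'}$ is orthogonal to $Z^{n'}$, and its quadratic variation density is $\nu_t^2-\nu_t'^2$.
If $Z$ is fixed, this difference is zero.
The densities are therefore monotone in $n$ and bounded.
Hence $\Xi^n$ and $Z^n$ converge, as square integrable martingales, to orthogonal continuous martingales $\Xi$ and $Z^*$.
Their densities $m_t$ and $m^*_t$ lie in $[K^{-1},K]$, and
\[
 \int_0^1\nu_t^2\,v^\top\Omega_tv\,dt\xrightarrow{P}V:=\int_0^1m_tm^*_t\,dt\ge K^{-2}.
\]

Write $\Delta_i$ for the $i$th increment.
For continuous martingales $M$ and $M'$ with densities $a_t$ and $a'_t$, BDG and the Cauchy--Schwarz inequality give
\begin{equation}\label{bil}
 n\E\Big(\sum_i\Delta_iM\Delta_iM'-[M,M']_1\Big)^2+n\sum_i\E(\Delta_iM\Delta_iM')^2
 \le C\Big(\E\!\int_0^1\!a_t^2dt\ \E\!\int_0^1\!a_t'^2dt\Big)^{1/2}.
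\end{equation}
Put $\chi_i=n\,\Delta_i\Xi\,\Delta_iZ^*$.
For orthogonal continuous martingales with bounded densities, the central limit theorem for realized covariances states that $n^{-1/2}\sum_i\chi_i$ converges stably in law to $\sqrt V\,\mathcal N$, where $\mathcal N$ is an independent standard normal variable (\citealp[Section 5]{jacod1998}; \citealp[Theorem 5.4.2]{jacod2012}).
We also have $n^{-1}\sum_i\chi_i^2\to V$ in probability.
Indeed, $\Xi$ and $Z^*$ are integrals against independent Brownian motions.
For bounded step integrands the claim is the law of large numbers, and the general case follows by approximation and \eqref{bil}.

Let $\chi'_i=\omega_{t_{i-1}}^\top x_iz_i$, and let $\tilde\Xi^n$ be $\Xi^n$ with $\omega_t$ replaced by $\omega_{t_{i-1}}$ on $(t_{i-1},t_i]$.
The densities of $\tilde\Xi^n-\Xi$ and $Z^n-Z^*$ are bounded and tend to zero in mean, since $\gamma>0$.
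We apply \eqref{bil} to these differences and use \eqref{xz} for the drift of $X$. This gives
\[
 n^{-1/2}\sum_i(\chi'_i-\chi_i)\xrightarrow{P}0,\qquad n^{-1}\sum_i(\chi'_i-\chi_i)^2\xrightarrow{P}0 .
\]
By Theorem \ref{Thm1}, $\sqrt n\,R_n\to0$ in probability.
So $\sqrt n\,v^\top(\hat{I\beta}-I\beta)$ converges stably to $\sqrt V\,\mathcal N$.

It remains to show that $\hat V\to V$.
Put $e_i=\|g_i-\omega_{t_{i-1}}\|$ and $e'_i=\|\check\beta_i-\beta_{t_{i-1}}\|$. We have
\[
 \hat z_i-z_i=x_i^\top(\beta_{t_{i-1}}-\check\beta_i)+\sqrt n\int_i(\beta_t-\beta_{t_{i-1}})^\top dX_t ,
\]
so $|\hat z_i-z_i|_{4,i}\le C(e'_i+n^{-1/2})$. Hence
\[
 \E(g_i^\top x_i\hat z_i-\chi'_i)^2\le C\E(e_i^2+e_i'^2+e_i^2e_i'^2)+C/n .
\]
The moment bound in Lemma \ref{L1} gives $\E e_i^2e_i'^2\le C|e_i|_2$.
By cases (I) and (III) of that lemma, the average of the right-hand side over $i$ tends to zero.
Therefore $\hat V\to V$ in probability, and stable convergence gives the studentized limit.

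For the last assertion, take $k_n=\max(pL_n,n^{1/4})$, where $L_n\to\infty$ slowly enough.
\endpf

\subsection{Proof of Theorem \ref{Thm3}}

Notation in this subsection is independent of that in the preceding proofs.
We write $X=(X_1,U)$ with $U\in\mathbb R^d$, and we let $o_i=(x_{1i},U_i,y_i)$ be the normalized increment of $(X_1,U,Y)$.
All price processes start at zero.
If $d<p-1$, we add independent Brownian covariates with zero coefficients, which changes neither the feedback rank nor the information in the data.
Let $P_0$ be the model in which $(X,Y)$ is a standard Brownian motion, so that $\beta=0$.
Throughout, $\epsilon>0$ is a small absolute constant, and the constants $C$ do not depend on it.

We use the following two-point argument.
Suppose that $I\beta_1\ge0$ under one model, that $I\beta_1\le-2\varrho$ with probability at least $3/4$ under another, and that the laws of the data are within $1/4$ in total variation.
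The test $\{\hat T\le-\varrho\}$ then shows that $|\hat T-I\beta_1|\ge\varrho$ has probability at least $1/4$ under one of the two models.

A continuous martingale $(X,Y)$ with spot precision matrix $\Lambda_t$ satisfies the first line of \eqref{model} with
\begin{equation}\label{prec}
 \beta_t=-\Lambda_{XY,t}/\Lambda_{YY,t},\qquad \nu_t^2=1/\Lambda_{YY,t}.
\end{equation}
In all constructions below, $\mu=0$ and $\beta$ is Lipschitz. Thus $\Gamma=0$, and Assumption \ref{A1}(c) holds.
For orthogonal vectors $u$ and $w$ and a standard normal vector $\zeta$, the precision matrix of $(I+uw^\top)\zeta$ is
\[
 \Lambda^*(u,w)=I-uw^\top-wu^\top+\|u\|^2ww^\top .
\]
In particular, suppose that $(X_1,Y,B')$ is a standard Brownian motion. Then
\begin{equation}\label{spike}
 dU_t=\delta_t(a\,dX_{1t}+b\,dY_t)+dB'_t\quad\text{implies}\quad
 \beta_t=\frac{b}{1+b^2\|\delta_t\|^2}\big(-a\|\delta_t\|^2,\ \delta_t\big).
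\end{equation}

The next lemma collects three standard facts.

\begin{lemma}\label{L3}
\begin{itemize}
\item[(i)] Let $L_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$.
If $\|A\|,\|A'\|\le1/2$, then the mean of $L_AL_{A'}$ under $N(0,I)$ is $\det(I-AA')^{-1/2}$.
\item[(ii)] If $\|S-I\|,\|S'-I\|\le1/8$, then, for any probability measure $Q$,
\[
 \KL\{Q\,\|\,N(0,S)\}\le2\KL\{Q\,\|\,N(0,S')\}+2\|S-S'\|_F^2 .
\]
\item[(iii)] Let $P$ and $Q$ be laws of $(\vartheta,o_1,\ldots,o_n)$ with the same marginal for $\vartheta$.
Let $P_i$ and $Q_i$ be the conditional laws of $o_i$ given $(\vartheta,o_1,\ldots,o_{i-1})$.
Let $T$ be a random index such that $\{T\le i\}$ is determined by these conditioning variables. Then
\[
 \TV(P,Q)\le Q(T\le n)+\Big\{\sum_{i=1}^n\E_Q1_{\{i<T\}}\KL(Q_i\|P_i)\Big\}^{1/2}.
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}.}
Part (i) is a Gaussian integral.
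For (ii), let $L=dN(0,S')/dN(0,S)$.
The left-hand side equals $\KL\{Q\|N(0,S')\}+\E_Q\log L$.
By the variational formula for $\KL$, the last term is at most $\KL\{Q\|N(0,S')\}+\log\E_{N(0,S)}L^2$.
Apply (i) with $A=A'=S^{-1/2}(S'-S)S^{-1/2}$ to bound the logarithm by $\|A\|_F^2\le2\|S-S'\|_F^2$.
For (iii), let $\tilde Q$ use $Q_i$ for $i<T$ and $P_i$ afterward.
Then $\TV(Q,\tilde Q)\le Q(T\le n)$, and the chain rule and Pinsker's inequality bound $\TV(\tilde Q,P)$.
\endpf

\noindent\textbf{Proof of Theorem \ref{Thm3}(a).}
Comparing $P_0$ with the model that has $\Sigma=I$, $\nu=1$, and $\beta=(-\epsilon n^{-1/2},0,\ldots,0)$ gives the bound $cn^{-1/2}$.
We may thus assume that $d:=\min(r-2,n)\ge\sqrt n$.
The model below is driven by $d+2\le r$ Brownian motions, so its feedback rank is at most $r$.
Put $a=\epsilon\sqrt{d/n}\le\epsilon$.

\smallskip
\emph{Step 1: an auxiliary law under which the data are white noise.}
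Draw $\theta_1\sim N(0,I_d/d)$ at time zero, and set $m_1=0$.
Let $\Pi_i$ be the orthogonal projection onto $m_i^\perp\subset\mathbb R^d$, and put
\[
 w_i=(a,m_i,a),\qquad \rho_i=w_i^\top o_i,\qquad \lambda_i=(1+\rho_i^2/d)^{1/2}.
\]
The state evolves according to
\begin{equation}\label{state}
\begin{aligned}
 \theta_{i+1}&=\theta_i+(\lambda_i-1)\Pi_i\theta_i-\rho_i\Pi_iU_i/d,\\
 m_{i+1}&=(1-1/d)\,m_i-\rho_i\Pi_iU_i/d .
\end{aligned}
\end{equation}
Note that $m_i$ is a function of $o_1,\ldots,o_{i-1}$ alone.
Define $Q$ as follows.
Draw a fresh standard normal vector $(x_{1i},\zeta_i,y_i)$ and set $(I-\Pi_i)U_i=(I-\Pi_i)\zeta_i$.
This determines $\rho_i$. Then set
\[
 \Pi_iU_i=\lambda_i^{-1}\Pi_i(\rho_i\theta_i+\zeta_i).
\]
Let $\cos\varphi_i=1/\lambda_i$ and $\sin\varphi_i=\rho_i/(\sqrt d\,\lambda_i)$. Substitution in \eqref{state} gives
\[
 \begin{pmatrix}\Pi_iU_i\\ \sqrt d\,\Pi_i\theta_{i+1}\end{pmatrix}
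 =\begin{pmatrix}\cos\varphi_i&\sin\varphi_i\\-\sin\varphi_i&\cos\varphi_i\end{pmatrix}
 \begin{pmatrix}\Pi_i\zeta_i\\ \sqrt d\,\Pi_i\theta_i\end{pmatrix},
 \qquad (I-\Pi_i)\theta_{i+1}=(I-\Pi_i)\theta_i .
\]
The angle depends only on the past data and on $(x_{1i},(I-\Pi_i)\zeta_i,y_i)$, and rotations preserve the standard normal law.
By induction, under $Q$,
\begin{equation}\label{white}
 o_1,\ldots,o_{i-1}\text{ are i.i.d.\ }N(0,I),\text{ and }\theta_i\sim N(0,I_d/d)\text{ is independent of them.}
\end{equation}
So the data have exactly the same law under $Q$ as under $P_0$.

\smallskip
\emph{Step 2: bounds on the state.}
Let $L=\lceil\sqrt d\rceil$, and let $T$ be the first $i$ at which one of the following fails:
\[
 \|\theta_i\|\le2,\qquad \|m_i\|\le3a,\qquad \sum_{j=\max(1,i-L)}^{i-1}\rho_j^2\le22a^2L .
\]
We claim that $Q(T\le n)\to0$.
For the first condition, this follows from \eqref{white} and chi-squared tails.
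For the second, put $F_i=\|m_i\|^2/a^2$. Since $\Pi_iU_i\perp m_i$,
\[
 F_{i+1}=(1-1/d)^2F_i+(2+F_i)G_i/d,\qquad G_i=\frac{\rho_i^2}{\|w_i\|^2}\,\frac{\|\Pi_iU_i\|^2}{d}.
\]
Given the past data, $G_i$ has mean at most one and bounded moments of every order.
As long as $F_1,\ldots,F_i\le9$, we have $F_{i+1}\le11d^{-1}\sum_{j\le i}(1-1/d)^{2(i-j)}G_j$.
The conditional means contribute at most $11/(2-1/d)\le6$ to this sum.
By Burkholder's inequality, the rest has $L^8$ norm at most $Cd^{-1/2}$.
Hence $Q(\max_iF_i>9)\le Cnd^{-4}\to0$.
For the third condition, note that the variables $\rho_j/\|w_j\|$ are i.i.d.\ standard normal, and that $\|w_j\|^2\le11a^2$ when $F_j\le9$.
Chi-squared tails prove the claim.

The noise cancels in $\psi_i=\theta_i-m_i$, because
\[
 \psi_{i+1}-\psi_i=(\lambda_i-1)\Pi_i\theta_i+m_i/d,\qquad 0\le\lambda_i-1\le\rho_i^2/(2d).
\]
Set $\psi_j=\psi_1$ for $j\le1$.
For $i<T$ and $0\le l\le L$, we obtain $\|\psi_i-\psi_{i-l}\|\le(22a^2+3a)L/d\le4aL/d$.
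So the moving average $\bar\psi_i=L^{-1}\sum_{l=0}^{L-1}\psi_{i-l}$ satisfies
\begin{equation}\label{psi}
 \|\bar\psi_i-\bar\psi_{i-1}\|\le4a/d,\qquad \|\bar\psi_i-\psi_i\|\le8a/\sqrt d\qquad(i<T).
\end{equation}

\smallskip
\emph{Step 3: a diffusion model in the class.}
For $i<T$, put
\[
 u_i=(0,\bar\psi_i+m_i,0),\qquad \Lambda_i=I-u_iw_i^\top-w_iu_i^\top+w_iw_i^\top .
\]
For $i\ge T$, put $\Lambda_i=\Lambda_{T-1}$. If $T=1$, put $\Lambda_i=I+w_1w_1^\top$ for all $i$. Also put $\Lambda_0=\Lambda_1$.
On $[t_{i-1},t_i]$, let $\Lambda(t)$ move linearly from $\Lambda_{i-1}$ to $\Lambda_i$. Both matrices are known at time $t_{i-1}$.
Let $P$ be the model $d(X,Y)=\Lambda(t)^{-1/2}d\bar B_t$, where $\bar B$ is a standard Brownian motion and the state is updated from the observed increments by \eqref{state}.

We have $\|\Lambda(t)-I\|\le Ca$.
By \eqref{prec}, $\nu_t^2=1/(1+a^2)$, and $\beta_t$ interpolates linearly between the vectors
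\[
 \frac{a}{1+a^2}\,(-a,\ \bar\psi_i)
\]
until it is frozen.
Its first coordinate always equals $-a^2/(1+a^2)$.
By \eqref{psi}, its speed is at most $4na^2/d=4\epsilon^2$.
So Assumption \ref{A1}(a) holds.

We check Assumption \ref{A1}(b) under $P$.
Given the past, $o_i$ is centered Gaussian with covariance $S_i=n\int_i\Lambda(t)^{-1}dt\preceq2I$.
For $i<T$, the increment $m_{i+1}-m_i$ therefore has a conditional mean of norm at most $Ca/d$ and a conditional second moment at most $Ca^2/d$.
By Doob's inequality, for $l\le d$,
\[
 \E_P\max_{j\le l}\|m_{(i+j)\wedge T}-m_{i\wedge T}\|^2\le Cla^2/d=C\epsilon^2l/n .
\]
For $i,j<T$, we have
\begin{equation}\label{lam}
 \|\Lambda_i-\Lambda_j\|_F\le C\|m_i-m_j\|+Ca\|\bar\psi_i-\bar\psi_j\| .
\end{equation}
With \eqref{psi}, this gives $\E_P\|\Lambda_{i+l}-\Lambda_i\|^2\le C\epsilon^2l/n$ for $l\le d$.
For $l>d$, the same bound follows from $\|\Lambda_i-I\|\le Ca$.
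After interpolation and inversion, $\E_P\|\Sigma_t-\Sigma_s\|^2\le C\epsilon^2|t-s|$.
Thus $P\in\mathcal P(p,r,\gamma)$ for every $\gamma\le1/2$.

\smallskip
\emph{Step 4: $P$ is close to $Q$.}
We apply Lemma \ref{L3}(iii) with $\vartheta=\theta_1$.
Fix $i<T$, and let $Q_i'$ be the centered Gaussian law with precision matrix $\Lambda_i^*=\Lambda^*((0,\Pi_i\theta_i,0),w_i)$.
It is obtained from $Q_i$ by replacing $\lambda_i$ with one.
We condition on $(x_{1i},(I-\Pi_i)U_i,y_i)$ and use the formula for the divergence between Gaussian laws. This gives
\begin{align*}
 \KL(Q_i\|Q_i')&\le\E_{Q_i}\Big\{\frac d2\big(\lambda_i^{-2}-1+\log\lambda_i^2\big)+\frac{\rho_i^2\|\theta_i\|^2}{2}\big(1-\lambda_i^{-1}\big)^2\Big\}\\
 &\le\frac{C\E_{Q_i}\rho_i^4}{d}\le\frac{Ca^4}{d}.
\end{align*}
Next, $\|S_i-(\Lambda_i^*)^{-1}\|_F\le C(\|\Lambda_i-\Lambda_i^*\|_F+\|\Lambda_i-\Lambda_{i-1}\|_F)$, and
\[
 \|\Lambda_i-\Lambda_i^*\|_F\le Ca\big(\|\bar\psi_i-\psi_i\|+\|(I-\Pi_i)\theta_i\|+\big|\|\Pi_i\theta_i\|^2-1\big|\big).
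\]
By \eqref{white}, the last two terms in the parentheses have second moments at most $C/d$ under $Q$.
Also, $\E_Q1_{\{i<T\}}\|m_i-m_{i-1}\|^2\le Ca^2/d$ for $i\ge2$.
Together with \eqref{psi}, \eqref{lam}, and Lemma \ref{L3}(ii), this yields
\[
 \E_Q1_{\{i<T\}}\KL(Q_i\|P_i)\le Ca^2/d=C\epsilon^2/n .
\]
Hence $\TV(P,Q)\le C\epsilon+o(1)$.
By Step 1, the laws of the data under $P$ and $P_0$ are within $1/4$.
Under $P$, $I\beta_1\le-\epsilon^2d/(2n)$, which proves (a).
\endpf

\noindent\textbf{Proof of Theorem \ref{Thm3}(b).}
Let $d=p-1$ and
\[
 \alpha_0=\Big(\frac{pr}{n^3}\Big)^{1/8},\quad \alpha=\epsilon\alpha_0,\quad N=\lceil n\alpha_0\rceil,\quad
 \ell=\big\lceil\sqrt{pn/r}\,\big\rceil,\quad \tau=\frac{\alpha^2}{d},\quad \pi=\frac{r}{4d}.
\]
The hypotheses give $p\ge\sqrt n$, $r\ge n^{1/4}$, $\sqrt n\le\ell\le N=o(n)$, and
\begin{equation}\label{range}
 n\alpha_0^3/r=(pr/n)^{-5/8}\,p\,n^{-3/4}\le1,\qquad\text{so that}\qquad \tau N/\pi=4\alpha^2N/r\le8\epsilon^2 .
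\end{equation}

\smallskip
\emph{Step 1: construction.}
Divide the sample into $\lfloor n/N\rfloor$ blocks of $N$ observations.
At time zero, draw an independent vector $\theta\sim N(0,\tau I_d)$ for each block.
For each observation, draw a mask $s_i\in\{0,1\}^d$ with i.i.d.\ Bernoulli$(\pi)$ entries.
Let $\vartheta$ collect these variables.
Within a block, number the observations $1,\ldots,N$, and put
\[
 \chi_i=(x_{1i}+y_i)/\sqrt2,\qquad \phi_i=\min(i-1,N-i)/N,\qquad \rho_i=\phi_i\chi_i,\qquad \kappa_l=\min(l/\ell,1).
\]
With $\circ$ denoting the entrywise product, define recursively
\[
 F_i=\frac\tau\pi\sum_{j<i}\kappa_{i-j}\,\rho_j\,s_j\circ\zeta_j,\qquad
 \delta_i=\phi_i(\theta-F_i),\qquad \zeta_i=U_i-\delta_i\chi_i .
\]
Outside the blocks, put $\delta_i=0$.
Let $Q$ be the law under which the vectors $(x_{1i},\zeta_i,y_i)$ are i.i.d.\ standard normal and independent of $\vartheta$.

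Let $T=1$ if some mask has more than $r-1$ ones.
Otherwise, let $T$ be the first $i$ with $\|\delta_i\|>3\alpha$ or $\|\delta_i-\delta_{i-1}\|>1/n$.
For $i<T$, let $\delta(t)$ move linearly from $\delta_{i-1}$ to $\delta_i$ on $[t_{i-1},t_i]$, and keep it constant afterward.
Let $P$ be the model \eqref{spike} with this process and $a=b=1/\sqrt2$.
Since $\alpha\to0$ and $\delta(\cdot)$ is $1$-Lipschitz, both $\beta$ and $\Sigma$ are $1$-Lipschitz for large $n$, and Assumption \ref{A1} holds.

To check the feedback rank, permute the coordinates of $dB'$ on the $i$th interval so that those selected by $s_i$ come first.
The permuted process is a standard Brownian motion, independent of $(\vartheta,X_1,Y)$.
Let $B^f$ consist of $(X_1+Y)/\sqrt2$ and its first $r-1$ coordinates.
Let $B^e$ consist of $(X_1-Y)/\sqrt2$ and its other coordinates.
By induction over $i$, the path $\delta(\cdot)$ is measurable with respect to $\GG=\sigma(\vartheta,B^f)$, and $B^e$ is independent of $\GG$.
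So $P\in\mathcal P(p,r,\gamma)$.

\smallskip
\emph{Step 2: $P$ is close to $Q$, and $I\beta_1$ is separated from zero.}
Let $\mathcal E$ be the event that any $\ell$ consecutive values of $\chi_i^2$ sum to at most $2\ell$.
With $Q$-probability tending to one, $\mathcal E$ holds, every mask has at most $r-1$ ones, and $\|\theta\|\le2\alpha$ in every block.

Condition on such masks and on $(\chi_i)$.
A vector $\sum_jc_j\,s_j\circ\zeta_j$ then has independent Gaussian coordinates.
Their variances are at most $\sum_jc_j^2$ and sum to at most $r\sum_jc_j^2$.
By Lemma 1 of \citet{laurent2000}, a sum of squares of independent centered Gaussian variables with variances $v_l$ exceeds $2\sum_lv_l+3x\max_lv_l$ with probability at most $e^{-x}$.
So the squared norm of this vector is at most $5r\sum_jc_j^2$, except with probability $e^{-r}$.
Since $F_{i+1}-F_i=\frac{\tau}{\pi\ell}\sum_{i-\ell<j\le i}\rho_j\,s_j\circ\zeta_j$, we obtain, with probability tending to one and for all $i$,
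\[
 \|F_i\|^2\le C\alpha^4N/r\le C\epsilon^2\alpha^2,\qquad \|F_{i+1}-F_i\|^2\le C\alpha^4/(r\ell)\le C\epsilon^4/n^2 .
\]
Also, $\alpha/N\le\epsilon/n$, and $\phi_i$ vanishes at both ends of a block.
Hence $Q(T\le n)\to0$.

For $i<T$, the laws $P_i$ and $Q_i$ are centered Gaussian, and their covariances differ by at most $C/n$ in Frobenius norm.
By Lemma \ref{L3}, $\TV(P,Q)\to0$.
With probability tending to one, $\|\theta\|\ge3\alpha/4$ in every block, and then $\|\delta_i\|\ge\phi_i\alpha/2$ for all $i$.
By \eqref{spike}, $I\beta_1\le-c\alpha^2$ with $P$-probability tending to one.

\smallskip
\emph{Step 3: the data under $Q$ are close to white noise.}
The law of $(x_{1i},y_i)_{i\le n}$ is the same under $Q$ and $P_0$.
Condition on these variables, and assume that $\mathcal E$ holds. Then $\|\rho\|^2\le CN$ in each block.
The $N$-vectors formed by one coordinate of $U_i$ over one block are independent.
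Under $P_0$, they are standard normal.
Under $Q$, given its mask entries $s=(s_j)_{j\le N}$, each of them is $N(0,I+A_s)$, where
\[
 A_s=\tau\rho\rho^\top-G-G^\top+GG^\top,\qquad G_{ij}=\frac\tau\pi\,\rho_i\,\kappa_{i-j}\,\rho_j\,s_j\,1_{\{j<i\}} .
\]
By \eqref{range}, $\|G\|_F\le C\tau N/\pi\le C\epsilon^2$. So $\|A_s\|_F\le1/2$ for every $s$.
Averaging over $s$, we have
\[
 \E\|G\|_F^2+\E\|A_s\|_F^2\le C\tau^2N^2/\pi .
\]
The $(i,j)$ entry of $\tau\rho\rho^\top-\E(G+G^\top)$ is $\tau\rho_i\rho_j(1-\kappa_{|i-j|})$, which vanishes for $|i-j|\ge\ell$.
This is the cancellation that the feedback produces. It gives
\[
 \|\E A_s\|_F^2\le C\tau^2N\ell+C(\tau^2N^2/\pi)^2 .
\]

Since $|\tr\{(AA')^j\}|\le(\|A\|_F\|A'\|_F)^j$, expanding the logarithm of the determinant shows that
\[
 \det(I-AA')^{-1/2}\le1+\tfrac12\tr(AA')+C\|A\|_F^2\|A'\|_F^2\qquad\text{if }\|A\|_F,\|A'\|_F\le1/2 .
\]
We apply this and Lemma \ref{L3}(i) with two independent masks.
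The chi-squared divergence of one such vector from $N(0,I)$ is then at most $C(\tau^2N\ell+\tau^4N^4/\pi^2)$.
There are at most $dn/N$ vectors, and by \eqref{range} their divergences sum to at most
\[
 C\Big(\frac{n\ell\alpha^4}{d}+\frac{nN^3\alpha^8}{dr^2}\Big)\le C\Big(\epsilon^4+\epsilon^8\,\frac{n\alpha_0^3}{r}\Big)\le C\epsilon^4 .
\]
The divergence of the product is at most $\exp(C\epsilon^4)-1$.
So the laws of the data under $P$ and $P_0$ are within $C\epsilon^2+o(1)\le1/4$.
Since $\alpha^2=\epsilon^2(pr)^{1/4}n^{-3/4}$, this proves (b).
\endpf

\noindent\textbf{Proof of Theorem \ref{Thm3}(c).}
Let $d=\min(p,n)-1$, $h=(d/n^2)^{1/(3+2\gamma)}$, and $N=\lceil nh\rceil$.
Divide the sample into blocks of $N$ observations, and draw an independent $\theta\sim N(0,I_d/d)$ for each block.
Within a block, put $\delta_t=\phi(t)\theta$, where $\phi(t)$ is $n/N$ times the distance from $t$ to the nearer end of the block.
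Outside the blocks, put $\delta_t=0$.
Let $P_\pm$ be the model \eqref{spike} with $a=\epsilon h^\gamma$ and $b=\pm\epsilon h$.

With probability tending to one, $1/2\le\|\theta\|\le2$ in every block.
We replace $\theta$ by zero when $\|\theta\|>2$, which changes the laws by $o(1)$.
Then $\|\delta_t-\delta_s\|\le2\min(|t-s|/h,1)$, so $P_\pm\in\mathcal P(p,0,\gamma)$.
By \eqref{spike}, $I\beta_1\ge0$ under $P_-$, and $I\beta_1\le-c\epsilon^2h^{1+\gamma}$ with probability tending to one under $P_+$.

We compare the laws before the replacement.
Condition on the paths of $(X_1,Y)$, which have the same law in both models.
In a block, let $f_i=\sqrt n\int_i\phi\,dX_1$ and $f'_i=\sqrt n\int_i\phi\,dY$.
Each coordinate of $U_i$ forms a Gaussian $N$-vector with covariance
\[
 S_\pm=I+d^{-1}(af\pm|b|f')(af\pm|b|f')^\top ,
\]
and these vectors are independent across coordinates and blocks.
Since $S_\pm\succeq I$, the Kullback--Leibler divergence for one vector is at most $\frac12\|S_+-S_-\|_F^2$.
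The mean of this bound is at most $8a^2b^2N^2/d^2$.
The total divergence is therefore at most $8nNa^2b^2/d\le C\epsilon^4n^2h^{3+2\gamma}/d=C\epsilon^4$.
Pinsker's inequality completes the proof.
\endpf

\subsection{Proof of Theorem \ref{Thm4}}

\textbf{Proof of Theorem \ref{Thm4}.}
In (a), the lower bounds follow from Theorem \ref{Thm3}(a).
If $C_0p\le n$, the upper bound follows from \eqref{risk} and $r\le2p$.
Otherwise, it is attained by $\hat T=0$, because $|I\beta_1|\le K$.

In (b), sufficiency follows from \eqref{risk}.
For necessity, put $\kappa=(1+2\gamma)/(2+2\gamma)\in[1/2,2/3]$.
If $p/n^\kappa\to\infty$ along a subsequence, then Theorem \ref{Thm3}(c) gives $\sqrt n\,\RR_n\to\infty$ along it.
Otherwise, $p=O(n^\kappa)$, and so $p\le n^{3/4}$ for large $n$.
If $pr/n\to\infty$ along a subsequence, we apply Theorem \ref{Thm3}(b) with $\min(r,p)$ in place of $r$.
This gives $\sqrt n\,\RR_n\ge c(pr/n)^{1/4}\to\infty$ along that subsequence.
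\endpf

\end{document}
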